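\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\tv}{\widetilde{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}

\title{Limits of Loss Vector Estimation for Online Linear Optimization with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Cesa-Bianchi and Kakade approached the minimax regret of bandit linear optimization by estimating the loss vector and passing the estimate to exponential weights or to Mirror Descent. With full information, Mirror Descent has a nearly optimal guarantee on every symmetric convex body. We show that this fails with bandit feedback, for every regularizer, sampling scheme and estimator, including nonlinear, biased and history-dependent ones. We give two examples. The first is a convex body in $\R^d$ on which the regret after $n$ rounds can be made sublinear once $n\gg d\log^2 d$, while every guarantee obtained by estimating the loss vector stays linear until $n=d^{2-\delta}$. Here $\delta>0$ is arbitrary, and the exponent $2$ is the largest possible. The second is the intersection of the hypercube with the Euclidean ball of radius $\sqrt{k}$, for $2\le k\le d$. Up to logarithmic factors, its minimax regret is
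$\min\{n,\ d\sqrt n,\ (dk)^{1/3}n^{2/3},\ d^{1/3}n^{2/3}+k^{2/5}n^{4/5}\}$,
and the best guarantee from loss vector estimation is the same expression without its last entry. The gaps carry over to the true regret of Mirror Descent when its estimates are unbiased and their sums are not much larger than $n$.
\end{abstract}

\section{Introduction}
We study online linear optimization with bandit feedback in the dual setting of \citet{BCK12}. The action set $\cA\subset\R^d$ is the unit ball of a norm $\|\cdot\|$, and the loss set $\cZ$ is the unit ball of the dual norm $\|\cdot\|_*$. In round $t=1,\dots,n$, the player uses fresh random coins to select $a_t\in\cA$, the adversary selects $z_t\in\cZ$, and the player sees only $a_t^\top z_t$. The adversary may use everything that happened before round $t$, including the player's earlier coins. The regret is
\[
R_n=\E\sum_{t=1}^n a_t^\top z_t-\min_{a\in\cA}\E\sum_{t=1}^n a^\top z_t ,
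\]
and $R_n^*$ denotes its minimax value. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\ell=4\log(8dn)$.

\subsection{Contributions and relation to earlier work}
\citet{BCK12} proved that exponential weights ({\sc exp2}) with John's exploration has regret $O(d\sqrt{n\log n})$ on every action set. To adapt to a particular set they used Online Stochastic Mirror Descent ({\sc osmd}), following \citet{AHR08}, and obtained $d\sqrt n$ on the hypercube and $\sqrt{dn\log n}$ on the Euclidean ball. These rates are optimal up to logarithms for large $n$ \citep{Sha15,JBIC26}. The rate on the ball has been extended to $\ell_p$ balls with $p\le 2$ \citep{BCL18} and to high probability \citep{May26}. As motivation for {\sc osmd}, \citet{BCK12} pointed to the universality theorem of \citet{SST11}: with full information, if the minimax regret is at most $Vn^{1-1/q}$ for all $n$ and some $q\ge2$, then a suitable regularizer gives Mirror Descent this guarantee up to a factor $O(\log^2 n)$. They noted that the bandit case was much less well understood.

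Our first contribution is to show that the bandit analogue of this theorem is false. The analyses of {\sc exp2} and {\sc osmd} bound a quantity $G_n\ge R_n$, which we call the \emph{guarantee}. It is the regret against the best action for the estimated losses, plus the bias of the estimates. The analysis of exploration by optimization \citep{LG21}, which optimizes over all sampling distributions and estimators, bounds the same quantity. We construct a body on which sublinear regret takes only about $d$ rounds, as on the Euclidean ball, but on which every strategy has a linear guarantee for almost $d^2$ rounds. On this body, no choice of regularizer or estimator gives a useful guarantee much sooner than the generic bound for {\sc exp2} does.

Earlier lower bounds of this kind concern subclasses of algorithms, such as exponential weights \citep{ABL11} or methods of linear type \citep{CLD19}, and they are overcome by changing the regularizer. We know of no earlier separation for linear bandits that applies to all regularizers and estimators.

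Our second contribution concerns the sets that interpolate between the two examples of \citet{BCK12}, namely intersections of the hypercube with a Euclidean ball. We determine both the minimax regret and the best guarantee at every horizon, up to logarithmic factors. The minimax regret passes through five regimes, one with exponent $4/5$, and the two quantities can differ by a factor $d^{1/8}$. The lower bounds use an idea of \citet{Sha15}, who made the player choose between staying on a noisy flat face and paying to leave it. He obtained the rate $d\sqrt n$ on the cylinder and the hypercube for $n$ at least of order $d^4$. We combine this idea with a bound on what any single action can reveal about a sparse loss vector.

A lower bound on a guarantee is not by itself a lower bound on regret. We prove that it becomes one for Mirror Descent with unbiased estimates, at the cost of a factor $L$, if the cumulative estimates have norm at most about $Ln$. We make no claim about the true regret of Mirror Descent without these conditions. The gaps occur at horizons polynomial in $d$, and in the second example the gap closes as $n\to\infty$.

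The strategies that beat the best guarantee apply a nonlinear function to the observed loss, and they treat the large and small coordinates of a comparator differently. Their estimate of $a^\top z_t$ is therefore not linear in $a$. Such estimates are allowed in general frameworks for decision making \citep{LG21,FRSS22}, once the problem is lifted to distributions over actions. Our results show that lifting can help polynomially even when the losses are linear.

\subsection{Outline}
Section~\ref{sec:alg} defines the guarantee and proves two general results about it. Section~\ref{sec:mixed} contains the first example. Sections~\ref{sec:guarantee} and~\ref{sec:minimax} determine the best guarantee and the minimax regret for the second.

\section{Algorithms and their guarantees}\label{sec:alg}
Let $\cF_t$ be generated by the player's coins and observations in rounds $1,\dots,t$. An \emph{estimating strategy} is any strategy together with integrable, $\cF_t$-measurable vectors $\tz_t\in\R^d$. Let $\bar a_t$ and $\bar z_t$ be the averages of $a_t$ and $\tz_t$ over the coins of round $t$, with the past and $z_t$ held fixed. The estimates are \emph{unbiased} if $\bar z_t=z_t$ always. The guarantee is
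\begin{equation}\label{eq:G}
G_n=\E\sum_{t=1}^n a_t^\top z_t-\E\min_{a\in\cA}\sum_{t=1}^n a^\top\tz_t+\E\sum_{t=1}^n\|\bar z_t-z_t\|_* ,
\end{equation}
and $G_n^*$ is its minimax value over estimating strategies. We have $R_n\le G_n$. Taking $a_t=\tz_t=0$ shows that $G_n^*\le n$.

Consider {\sc osmd} with regularizer $F$ and iterates $x_t=\nabla F^*(-\eta\tz_1^{t-1})$, where $\tz_1^t=\tz_1+\dots+\tz_t$. The proof of Theorem~2 of \citet{BCK12} shows that, on every sample path and for every $a$,
\begin{equation}\label{eq:md}
\sum_{t=1}^n(x_t-a)^\top\tz_t\le\frac{F(a)-F(x_1)}{\eta}+\frac1\eta\sum_{t=1}^nD_{F^*}\bigl(-\eta\tz_1^t,-\eta\tz_1^{t-1}\bigr),
\end{equation}
where $D_{F^*}$ is the Bregman divergence of the conjugate $F^*$. For unbiased estimates, $G_n$ is the expected maximum of the left side plus the perturbation cost $\E\sum_t(a_t-x_t)^\top z_t$. Their regret bound is therefore a bound on $G_n$. The argument for Theorem~8 of \citet{LG21}, run on $\cA$, also charges the bias in each round against the worst comparator, which accounts for the last term of \eqref{eq:G}.

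Shrinking or discretizing the action set changes little. Let $G_n'$ be \eqref{eq:G} with the minimum restricted to a set whose convex hull contains $(1-\gamma)\cA$. Then $(1-\gamma)G_n\le G_n'+\gamma n$. The analysis of {\sc exp2} in Theorem~4 of \citet{BCK12} also starts from a pathwise inequality, and it gives $G_n'\le C\sqrt{dn\log|\cN|}$ on a finite symmetric set $\cN$. With a $1/n$-net we obtain, for every $\cA$,
\begin{equation}\label{eq:exp2}
G_n^*\le Cd\sqrt{n\log(3n)} .
\end{equation}

Our lower bounds on $G_n$ compare the player with a martingale that stays in $\cA$. Its increments are posterior means, as in the information ratio of \citet{LG21}.

\begin{theorem}\label{th:mart}
Let $z_t$ be a function of $W_t$, where $W_1,\dots,W_n$ are independent of each other and of the player's coins. Fix an estimating strategy and $u_0\in\cA$. Define $u_t=u_{t-1}+\E[\Delta_t\mid\cF_t]$, where $\Delta_t$ is determined by $\cF_{t-1}$ and $W_t$ and satisfies
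\[
\E[\Delta_t\mid\cF_{t-1}]=0,\qquad u_{t-1}+\Delta_t\in\cA .
\]
Then $(u_t)$ is a martingale in $\cA$, and
\[
G_n\ge\E\sum_{t=1}^n(a_t-u_0)^\top z_t-\E\sum_{t=1}^n\Delta_t^\top z_t .
\]
\end{theorem}
\begin{proof}
The martingale property is immediate, and $u_t=\E[u_{t-1}+\Delta_t\mid\cF_t]\in\cA$ by convexity. The estimate $\tz_t$ is $\cF_t$-measurable, and $u_{t-1}+\Delta_t$ does not depend on the coins of round $t$. Hence
\begin{align*}
\E\,u_n^\top\tz_t=\E\,u_t^\top\tz_t=\E(u_{t-1}+\Delta_t)^\top\tz_t&=\E(u_{t-1}+\Delta_t)^\top\bar z_t\\
&\le\E(u_{t-1}+\Delta_t)^\top z_t+\E\|\bar z_t-z_t\|_* .
\end{align*}
By independence, $\E\,u_{t-1}^\top z_t=\E\,u_0^\top z_t$. Sum over $t$ and bound the minimum in \eqref{eq:G} by its value at $u_n$.
\end{proof}

We next relate the guarantee to the true regret. Write $Y_t=-\tz_1^t$. A \emph{mirror strategy} is an estimating strategy with unbiased estimates and $\bar a_t=\nabla\Phi(Y_{t-1})$, for a differentiable convex function $\Phi:\R^d\to\R$ whose gradients lie in $\cA$. The function $\Phi$ may depend on $n$, and the sampling distribution and the estimator may depend on the whole history. Both instances of {\sc osmd} in \citet{BCK12} have this form, and so does {\sc exp2}, because mixing with a fixed exploration distribution only rescales $\Phi$ and adds a linear term. We say that the strategy has \emph{size} $L\ge1$ if, against every adversary,
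\begin{equation}\label{eq:size}
\E\bigl(\|Y_t\|_*-Ln\bigr)_+\le1\qquad\text{for all }t\le n .
\end{equation}
For comparison, the true cumulative loss vector always has dual norm at most $n$.

\begin{theorem}\label{th:true}
Let $n\ge2$. Suppose that a mirror strategy of size $L$ has $R_n\le R$ against every adversary. Then its guarantee against any i.i.d.\ losses satisfies $G_{\lfloor n/2\rfloor}\le 9LR+4$.
\end{theorem}
\begin{proof}
Assume $\Phi(0)=0$, and let $D_t=\E\,\Phi(Y_t)+\E\sum_{s\le t}a_s^\top z_s$. Convexity gives $\Phi(Y_t)\ge\Phi(Y_{t-1})-\bar a_t^\top\tz_t$, so $D_t$ is nondecreasing, with $D_0=0$. The adversary can switch to zero losses at any time, so $R\ge0$ and
\begin{equation}\label{eq:prefix}
\E\sum_{s\le t}a_s^\top z_s+\E\,u^\top Y_t\le R\qquad\text{for all }u\in\cA,\ t\le n .
\end{equation}

Fix $u\in\cA$ and $j\le n/2$, and take any adversary for the first $j$ rounds with $\E\sum_{t\le j}(a_t-u)^\top z_t\ge0$. In later rounds, choose $z_t\in\cZ$ such that $(\bar a_t-u)^\top z_t=\|\bar a_t-u\|$. Then $\sum_{t>j}\E\|\bar a_t-u\|\le R$, so $\E\|\bar a_{t+1}-u\|\le2R/n$ for some $t$ with $j\le t<n$. For this $t$, condition \eqref{eq:size} and the bound $\|\bar a_{t+1}-u\|\le2$ give
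\[
\E(\bar a_{t+1}-u)^\top Y_t\le2LR+2 .
\]
For fixed $y\in\R^d$, take expectations in $\Phi(y)\ge\Phi(Y_t)+\bar a_{t+1}^\top(y-Y_t)$. Using \eqref{eq:prefix} and $D_t\ge D_j$, we get
\begin{equation}\label{eq:chase}
\Phi(y)\ge D_j+u^\top y-\frac{2R}{n}\|y\|_*-B,\qquad B=(2L+1)R+2 .
\end{equation}

We apply this twice. With $j=0$ and the best $u$, it gives $\|y\|_*\le\Phi(y)+\frac{2R}{n}\|y\|_*+B$ for all $y$. Now take $j=\lfloor n/2\rfloor$, the given i.i.d.\ losses, a minimizer $u$ of the mean loss, and $y=0$. Then \eqref{eq:chase} gives $D_j\le B$. Consequently
\[
G_j=\E\sum_{t\le j}a_t^\top z_t+\E\|Y_j\|_*\le D_j+\frac{2R}{n}(Ln+1)+B\le(6L+3)R+4\le 9LR+4 .
\]
\end{proof}

\section{A nearly quadratic gap on a mixed-norm ball}\label{sec:mixed}
Both examples hide a signed spike in one of $s$ places. Let $I$ be uniform on $\{1,\dots,s\}$ and let $\eps$ be an independent uniform sign. If an observation $Y$ has density $f_i^\pm$ given $(I,\eps)=(i,\pm1)$, then Bayes' rule gives
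\begin{equation}\label{eq:bayes}
\E\bigl\|\E[\eps e_I\mid Y]\bigr\|_2^2=\frac1{2s}\int\frac{\sum_i(f_i^+-f_i^-)^2}{\sum_i(f_i^++f_i^-)} .
\end{equation}
A player could try to locate the spike by giving each place a different weight. A random amplitude and a little noise prevent this.

\begin{lemma}\label{lem:spike}
Let $U$ and $\omega$ be uniform on $[0,1]$ and $[-1,1]$, with $I,\eps,U,\omega$ independent. Let $M\ge1$ and $|c_1|,\dots,|c_s|\le M$. For $Y=\eps Uc_I+\omega$, the quantity \eqref{eq:bayes} is at most $(1+2\log M)/s$.
\end{lemma}
\begin{proof}
The integrand is at most $\max_{i,\pm}f_i^\pm$. Every density is at most $1/2$ and vanishes outside $[-2M,2M]$. If $|y|\ge2$ and $f_i^\pm(y)>0$, then $|c_i|\ge|y|-1\ge|y|/2$, so $f_i^\pm(y)\le1/|c_i|\le2/|y|$. The integral is therefore at most $2+4\log M$.
\end{proof}

Fix $q>2$ and let $p=q/(q-1)$. Divide the $d=mb$ coordinates into $m$ blocks of length $b$, and write $a_{[j]}$ for block $j$ of $a$. In this section
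\[
\|a\|=\Bigl(\sum_{j=1}^m\|a_{[j]}\|_2^q\Bigr)^{1/q},\qquad
\|z\|_*=\Bigl(\sum_{j=1}^m\|z_{[j]}\|_2^p\Bigr)^{1/p} .
\]

\begin{theorem}\label{th:mixed}
Let $b=\lceil64m^{2/q}\log m\rceil$, where $m\ge2$ is large enough that $b\le m/2$. Then, for all $n$,
\begin{equation}\label{eq:mixedup}
R_n^*\le Cn\Bigl(\frac{d\log^2d}{n}\Bigr)^{1/(2q+2)} .
\end{equation}
On the other hand, there is an i.i.d.\ adversary against which every estimating strategy has
\begin{equation}\label{eq:mixedlow}
G_n\ge n/16\qquad\text{for all }n\le m^2/2 .
\end{equation}
\end{theorem}
Here $m^2\ge c\,d^{2q/(q+2)}/\log^2d$, so \eqref{eq:mixedlow} holds up to $n=d^{2-\delta}$ if $q$ and then $m$ are large enough. By \eqref{eq:exp2}, no body has a linear guarantee beyond order $d^2\log d$ rounds. By Theorem~\ref{th:true}, every mirror strategy of size $L$ has worst-case regret at least $cn/L-1$ for $n\le m^2$.

The estimator used for \eqref{eq:mixedup} borrows two devices from streaming algorithms: subsampling at a separate rate for each level set \citep{IW05}, and applying a bounded trigonometric function to a linear sketch \citep{KNW10}.

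\medskip
\begin{proof}
\emph{The adversary.} We start with \eqref{eq:mixedlow}. Choose a uniform block $I$ and a uniform Euclidean unit vector $\xi$ supported on it. Independently, let $U$ be uniform on $[0,1]$ and $\omega$ uniform on $[-1,1]^d$. The losses are independent copies of
\[
z=\tfrac12\bigl(-U\xi+\omega/d\bigr).
\]
This vector has mean zero, and it lies in $\cZ$ because $\|\omega\|_*\le\|\omega\|_1\le d$.

Let $\beta=m^{-1/q}/4$, so that $b\beta^2\ge4\log m$. We claim that, for every action $a$, the posterior mean $\mu=\E[\xi\mid a^\top z]$ satisfies
\begin{equation}\label{eq:post}
\E\|\mu\|_2^2\le\frac{8\log m}{mb},\qquad\P(\|\mu\|_2>2\beta)\le\sqrt2\,m^{-4} .
\end{equation}
We may assume $a\ne0$. Let $v_j$ be a unit vector in block $j$ with $a_{[j]}=\|a_{[j]}\|_2v_j$. Write $\xi=\eps\kappa v_I+\xi^\perp$, where $\eps$ is a sign, $\kappa\ge0$ and $\xi^\perp\perp v_I$. The variables $I,\eps,\kappa,U,\omega$ are independent and determine $a^\top z$, and $\xi^\perp$ has mean zero given them. Thus $\mu=\E[\eps\kappa v_I\mid a^\top z]$.

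By Jensen's inequality, revealing more information can only increase $\E\|\mu\|_2^2$. Choose $i$ with $|a(i)|=\|a\|_\infty$, and reveal $\kappa$ and all coordinates of $\omega$ except $\omega(i)$. The observation is then equivalent to $\eps Uc_I+\omega(i)$, where $c_j=-d\kappa\|a_{[j]}\|_2/a(i)$ and $|c_j|\le d^2$. The $v_j$ are orthonormal and $\E\kappa^2=1/b$, so Lemma~\ref{lem:spike} gives $\E\|\mu\|_2^2\le(1+4\log d)/(mb)$. Since $d\le m^2/2$, the first claim follows. The even moments of $\sqrt b\,\kappa$ are at most those of a standard Gaussian, so
$\E e^{b\|\mu\|_2^2/4}\le\E e^{b\kappa^2/4}\le\sqrt2$.
Markov's inequality gives the second claim.

\emph{The martingale.} Apply Theorem~\ref{th:mart} with $u_0=0$ and $\Delta_t=\frac12\xi_t\one\{I_t\in S_t\}$. If every block of $u_{t-1}$ has Euclidean norm at most $2\beta$, we let $S_t$ consist of the blocks with norm at most $\beta$. Otherwise $S_t$ is empty. In the first case $\|u_{t-1}\|\le1/2$, so $u_{t-1}+\Delta_t\in\cA$ in both cases.

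The increment $u_t-u_{t-1}$ is half the restriction of $\mu_t=\E[\xi_t\mid\cF_t]$ to the blocks in $S_t$. The bounds \eqref{eq:post} apply to $\mu_t$ conditionally on $\cF_{t-1}$ and the coins of round $t$. With probability at least $1-\sqrt2nm^{-4}\ge3/4$, all the $\mu_t$ have Euclidean norm at most $2\beta$, and then no block of any $u_t$ exceeds $2\beta$. By orthogonality of martingale increments, the expected fraction of blocks of $u_t$ that exceed $\beta$ is at most
\[
\frac{\E\|u_t\|_2^2}{m\beta^2}\le\frac{2n\log m}{m^2b\beta^2}\le\frac{n}{2m^2}\le\frac14 .
\]
Hence $\P(I_t\in S_t)=\E|S_t|/m\ge1/2$. It follows that $-\E\Delta_t^\top z_t=\frac18\P(I_t\in S_t)\ge\frac1{16}$. The player's expected loss is zero, which proves \eqref{eq:mixedlow}.

\emph{The estimator.} We turn to \eqref{eq:mixedup}. Let $\gamma\in(0,1]$, $K=\gamma^{1-q}$ and $H=\lceil\log_2m\rceil$. For $0\le h\le H$, put $\pi_h=2^{-h}$ and $\tau_h=K\pi_h^{1/p}$. Given $u\in\cA$, assign block $j$ to the largest level $h\le H$ with $\|u_{[j]}\|_2^q\le\pi_h$. Let $J_h$ be the set of blocks at level $h$, and $u^{(h)}$ the restriction of $u$ to them. We have $|J_h|\le2/\pi_h$, so $\|u^{(h)}\|_2^2\le2\pi_h^{2/q-1}$.

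To explore, draw $h$ uniformly from $\{0,\dots,H\}$, and put each block in a set $S$ independently with probability $\pi_h$. Let $g$ be standard Gaussian on the blocks in $S$ and zero elsewhere. Playing $g/\|g\|$, or $0$ if $g=0$, reveals $g^\top z$. From this one observation define, for every $u\in\cA$,
\[
X(u)=(H+1)\frac{\tau_h}{\pi_h}\,\bigl(g^\top u^{(h)}\bigr)\sin\bigl(g^\top z/\tau_h\bigr).
\]
Since $\E[(g^\top u^{(h)})^2\mid h]\le2\pi_h^{2/q}$ and $1/p+1/q=1$,
\begin{equation}\label{eq:var}
\E X(u)^2\le V:=2(H+1)^2K^2 .
\end{equation}
Gaussian integration by parts gives
\[
\E[X(u)\mid h,S]=\frac{H+1}{\pi_h}\sum_{j\in J_h\cap S}u_{[j]}^\top z_{[j]}\prod_{l\in S}\exp\Bigl(-\frac{\|z_{[l]}\|_2^2}{2\tau_h^2}\Bigr).
\]
Now use $1-\prod_lx_l\le\sum_l(1-x_l)$ for $x_l\in[0,1]$, and $1-e^{-x^2/2}\le x^r$ for $x\ge0$ and $0<r\le2$. We take $r=p-1$ for $l=j$ and $r=p$ for $l\ne j$. For $z\in\cZ$ this yields
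\begin{align}
|\E X(u)-u^\top z|&\le\sum_h\sum_{j\in J_h}\|u_{[j]}\|_2\|z_{[j]}\|_2\Bigl(\tau_h^{1-p}\|z_{[j]}\|_2^{p-1}+\pi_h\tau_h^{-p}\Bigr)\notag\\
&\le K^{1-p}+K^{-p}\le2\gamma .\label{eq:bias}
\end{align}
In the second line we used $\|u_{[j]}\|_2\tau_h^{1-p}\le K^{1-p}$ for the first term, H\"older's inequality for the second, and $(p-1)(q-1)=1$.

\emph{The strategy.} Let $\cN$ be a $\gamma$-net of $\cA$ with $\log|\cN|\le d\log(3/\gamma)\le3d/\gamma$. Maintain a distribution on $\cN$ given by
\[
w_t(u)\propto\exp\Bigl(-\sum_{s<t}\bigl(\eta X_s(u)+\eta^2X_s(u)^2\bigr)\Bigr).
\]
With probability $\gamma$, explore and set $X_t=X/\gamma$. Otherwise play the mean of $w_t$ and set $X_t=0$. The inequality $e^{x-x^2}\le1+x+x^2$ holds for all real $x$. Applying it to the successive ratios of the normalizing constants gives, for every $u\in\cN$,
\[
\sum_t\Bigl(\sum_{u'}w_t(u')X_t(u')-X_t(u)\Bigr)\le\frac{\log|\cN|}{\eta}+\eta\sum_t\Bigl(\sum_{u'}w_t(u')X_t(u')^2+X_t(u)^2\Bigr).
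\]
By \eqref{eq:var}, the last term has expectation at most $2\eta nV/\gamma$. Exploration costs at most $2\gamma n$, the net costs $\gamma n$, and the bias \eqref{eq:bias} costs $4\gamma n$. With the best $\eta$,
\[
R_n\le7\gamma n+C\gamma^{-q}\sqrt{dn}\,\log d .
\]
Take $\gamma=(d\log^2d/n)^{1/(2q+2)}$. If this exceeds $1$, then \eqref{eq:mixedup} is trivial.
\end{proof}

\section{The best guarantee between the hypercube and the ball}\label{sec:guarantee}
For the rest of the paper, $k$ is an integer with $2\le k\le d$, and
\[
\cA=\{a\in\R^d:\ \|a\|_\infty\le1,\ \|a\|_2\le\sqrt k\} .
\]
The set $\cZ$ is then the convex hull of the cross-polytope and the Euclidean ball of radius $1/\sqrt k$. In particular $\|z\|_*\le\min\{\|z\|_1,\sqrt k\|z\|_2\}$, and $\|z\|_2\le1$ on $\cZ$.

We use the following \emph{spike distribution}, with an integer parameter $s\in[k-1,d-1]$ and an amplitude $\alpha\in(0,1]$:
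\begin{equation}\label{eq:spike}
4z=(\zeta-1)e_d-\alpha\eps Ue_I+\frac1s\sum_{i=1}^s\omega_ie_i .
\end{equation}
All variables are independent. The variables $I,\eps,U,\omega_i$ are distributed as in Lemma~\ref{lem:spike}, and $\zeta$ is a centered Gaussian of variance $1/\ell$ clipped to $[-1,1]$. Clipping occurs with probability at most $e^{-\ell/2}=(8dn)^{-2}$. We have $\|z\|_1\le1$, so $z\in\cZ$. The last coordinate plays the same role as in \citet{Sha15}: actions with large $a(d)$ are noisy, and the others are expensive. Write $\mu_a=\E[\eps e_I\mid a^\top z]$ and $J(a)=\E\|\mu_a\|_2^2$.

\begin{lemma}\label{lem:J}
Every $a\in\cA$ satisfies $J(a)\le\ell/s$. If $\alpha=1/(2\sqrt\ell)$ and $a(d)\ge1/2$, then also $J(a)\le3k/s^2$.
\end{lemma}
\begin{proof}
Let $j\le s$ maximize $|a(j)|$. If $a(j)=0$, then $J(a)=0$. Otherwise reveal $\zeta$ and all $\omega_i$ with $i\ne j$. Lemma~\ref{lem:spike}, with $c_i=-\alpha sa(i)/a(j)$ and $M=s$, gives the first bound.

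For the second, suppose first that $\zeta$ is not clipped, and reveal $U$ and all the $\omega_i$. The observation is equivalent to $g+\eps h_I$, where $g$ is standard Gaussian and $|h_i|=U|a(i)|/(2a(d))\le|a(i)|\le1$. If $\varphi$ is the density of $g$, then
\[
f_i^++f_i^-\ge2e^{-1/2}\varphi,\qquad\int\frac{(f_i^+-f_i^-)^2}{\varphi}=4\sinh(h_i^2).
\]
Thus \eqref{eq:bayes} is at most $e^{1/2}\sinh(1)\|a\|_2^2/s^2\le2k/s^2$. Finally, $1-J(a)$ is the minimum of $\E\|\eps e_I-\psi(a^\top z)\|_2^2$ over functions $\psi$ with values in the Euclidean unit ball. Clipping therefore changes $J(a)$ by at most $4(8dn)^{-2}\le1/s^2$.
\end{proof}

\begin{theorem}\label{th:guarantee}
Let $\Gamma_n=\min\{n,\ (dk)^{1/3}n^{2/3},\ d\sqrt n\}$. For all $n$,
\[
c\,\ell^{-2/3}\,\Gamma_n\le G_n^*\le C\ell^{1/2}\,\Gamma_n .
\]
Moreover, $G_n^*\ge cn$ when $n\ell\le dk$. Every mirror strategy of size $L$ has worst-case regret at least $c\,\ell^{-2/3}\Gamma_n/L-1$.
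\end{theorem}
\begin{proof}
For the upper bound, the entries $n$ and $d\sqrt n$ were treated in Section~\ref{sec:alg}. For the remaining entry we may assume $n\ge dk$. Run {\sc osmd} with $F(a)=\frac12\|a\|_2^2$ on $\cA$. With probability $\gamma$, play a uniform basis vector $e_i$ and set $\tz_t=(d/\gamma)z_t(i)e_i$. Otherwise play the iterate and set $\tz_t=0$. By \eqref{eq:md},
\[
G_n\le2\gamma n+\frac{k}{2\eta}+\frac{\eta nd}{2\gamma}.
\]
Take $\gamma=(dk/n)^{1/3}$ and the best $\eta$.

For the lower bounds, use i.i.d.\ losses \eqref{eq:spike} with $s=d-1$. Let $N$ be the expected number of rounds with $a_t(d)<1/2$, and put
\[
Q=\E\sum_{t=1}^nJ(a_t),\qquad\lambda=\min\Bigl\{\frac12,\ \sqrt{\frac{k-1}{16Q}}\Bigr\}.
\]
Apply Theorem~\ref{th:mart} with $u_0=e_d$ and $\Delta_t=\lambda\eps_te_{I_t}\one\{I_t\in S_t\}$. Here $S_t$ is the set of $i\le s$ for which both $u_{t-1}+\lambda e_i$ and $u_{t-1}-\lambda e_i$ lie in $\cA$.

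The vector $x=u_{t-1}-e_d$ is supported on the first $s$ coordinates, and $\E\|x\|_2^2\le\lambda^2Q\le(k-1)/16$. So $\|x\|_2^2\le(k-1)/8$ with probability at least $1/2$. On this event $\|x\pm\lambda e_i\|_2\le\sqrt{k-1}$ for all $i\le s$, and at most $(k-1)/2\le s/2$ coordinates have $|x(i)|>1/2$. All other $i\le s$ belong to $S_t$. Hence $\P(I_t\in S_t)\ge1/4$, and
\[
G_n\ge\frac14\sum_t\E\bigl(1-a_t(d)\bigr)+\frac{\alpha\lambda}{8}\sum_t\P(I_t\in S_t)\ge\frac N8+\frac{\alpha\lambda n}{32} .
\]
With $\alpha=1$, the bound $Q\le n\ell/s$ gives $G_n\ge cn$ for $n\ell\le dk$. With $\alpha=1/(2\sqrt\ell)$, Lemma~\ref{lem:J} and $N\le8G_n$ give $Q\le8\ell G_n/s+3kn/s^2$. Therefore
\[
G_n\ge\frac{cn}{\sqrt\ell}\min\Bigl\{1,\ \sqrt{\frac{dk}{\ell G_n}},\ \frac d{\sqrt n}\Bigr\},
\]
which implies $G_n\ge c\ell^{-2/3}\Gamma_n$. The last assertion follows from this bound at horizon $\lfloor n/2\rfloor$ and Theorem~\ref{th:true}.
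\end{proof}

\section{Minimax regret between the hypercube and the ball}\label{sec:minimax}
We improve on $\Gamma_n$ by running Mirror Descent in $\R^{2d}$ with two estimates. For $z\in\cZ$, write $z=v+w$, where $v$ is obtained by clipping each coordinate to $[-1/k,1/k]$. Then
\begin{equation}\label{eq:split}
\|v\|_2^2\le2/k,\qquad\|w\|_1\le1 .
\end{equation}
Indeed, $k\|v\|_2^2+2\|w\|_1$ is a sum of Huber functions of the coordinates of $z$, so it is convex in $z$. It is at most $\min\{k\|z\|_2^2,2\|z\|_1\}$, and hence at most $2$ on $\cZ$. Such splittings are classical in interpolation theory \citep{Hol70}, and truncation is a standard tool for heavy-tailed bandits \citep{BCL13}.

Clipping alone does not help, because $w$ can have dual norm of order $1$. However, $w$ has little effect on the small coordinates of an action. The large coordinates are few, so for them it is enough to estimate $z$ in the $\ell_\infty$ norm. This leads to the strategy in Figure~\ref{fig:two}.

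\begin{figure}[t]
\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Algorithm:} \emph{Mirror Descent with two estimates.}\\
\textbf{Parameters:} accuracy $\gamma\in(0,1]$; learning rates $\eta_1,\eta_2>0$.

\medskip
Let $q=2\log(ed)$, $p=q/(q-1)$, and
\begin{gather*}
\cK=\{(x,y):\ x+y\in\cA,\ \|x\|_1\le k/\gamma,\ \|y\|_\infty\le\gamma,\ \|y\|_2\le\sqrt k\},\\
F(x,y)=\frac{q-1}{2\eta_1}\|x\|_p^2+\frac1{2\eta_2}\|y\|_2^2 .
\end{gather*}
In round $t$:
\begin{itemize}
\item[(a)] Let $(x_t,y_t)$ minimize $F(x,y)+\sum_{s<t}(x^\top\tz_s+y^\top\tv_s)$ over $\cK$.
\item[(b)] Do one of the following. Any estimate that is not assigned is zero.
\begin{itemize}
\item With probability $1-\gamma$, play $x_t+y_t$.
\item With probability $\gamma/2$, play $\sqrt{k/d}\,\xi$ for a uniform $\xi\in\{-1,1\}^d$, and set $\tz_t=(2/\gamma)(\xi^\top z_t)\xi$.
\item With probability $\gamma/2$, play a uniform basis vector $e_i$, clip the loss to obtain $v_t(i)$, and set $\tv_t=(2d/\gamma)v_t(i)e_i$.
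\end{itemize}
\end{itemize}
\end{minipage}}
\caption{A strategy for the intersection of the hypercube and the ball.}\label{fig:two}
\end{figure}

\begin{theorem}\label{th:minimax}
Let $\rho_n=\min\{\Gamma_n,\ d^{1/3}n^{2/3}+k^{2/5}n^{4/5}\}$. For all $n$,
\[
c\,\ell^{-2/3}\rho_n\le R_n^*\le C\ell^{1/2}\rho_n .
\]
The lower bound holds even if the adversary is restricted to i.i.d.\ losses.
\end{theorem}
For $k\le\sqrt d$, Theorems~\ref{th:guarantee} and~\ref{th:minimax} give the following rates, up to logarithmic factors.
\begin{center}
\begin{tabular}{lll}
\toprule
Horizon & Minimax regret & Best guarantee\\
\midrule
$n\le d$ & $n$ & $n$\\
$d\le n\le d^{5/2}/k^3$ & $d^{1/3}n^{2/3}$ & $\min\{n,(dk)^{1/3}n^{2/3}\}$\\
$d^{5/2}/k^3\le n\le d^{5/2}/\sqrt k$ & $k^{2/5}n^{4/5}$ & $\min\{n,(dk)^{1/3}n^{2/3}\}$\\
$d^{5/2}/\sqrt k\le n\le d^4/k^2$ & $(dk)^{1/3}n^{2/3}$ & $(dk)^{1/3}n^{2/3}$\\
$n\ge d^4/k^2$ & $d\sqrt n$ & $d\sqrt n$\\
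\bottomrule
\end{tabular}
\end{center}
For $k\approx\sqrt d$, sublinear regret takes about $d$ rounds, while a sublinear guarantee takes about $d^{3/2}$. For $k\approx d^{3/8}$ and $n=dk$, the ratio $\Gamma_n/\rho_n$ is of order $d^{1/8}$.

The same gaps hold, up to logarithms, for the true regret of any mirror strategy that uses the coordinate estimator of \citet[Section~5]{BCK12} with exploration probabilities $\gamma_t\ge d/n$. This estimator is $(d/\gamma_t)z_t(i)e_i$ on exploration rounds and zero otherwise, and it has size $L=O(\log n)$. To see this, split it as $\tv_t+\widetilde w_t$ according to $z_t=v_t+w_t$. By \eqref{eq:split}, the variables $\|\widetilde w_t\|_1$ are at most $n$ and have conditional means at most $1$. The Euclidean martingale $\sqrt k\sum_t(\tv_t-v_t)$ has increments at most $2n$ and total conditional variance at most $2n^2$. Bernstein's inequality for martingales \citep{Pin94} then gives $\P(\|Y_t\|_*>xn)\le Ce^{-cx}$, which implies \eqref{eq:size}.

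\medskip
\begin{proof}
\emph{Upper bound.} Since $R_n^*\le G_n^*$, it remains to analyze Figure~\ref{fig:two}. Given $u\in\cA$, let $x$ consist of the coordinates of $u$ that exceed $\gamma$ in absolute value, and let $y=u-x$. Then $\|x\|_1\le\|u\|_2^2/\gamma$, so $(x,y)\in\cK$. By \eqref{eq:split}, the surrogate loss $x^\top z_t+y^\top v_t$ of any point of $\cK$ is within $\gamma$ of its true loss $(x+y)^\top z_t$. The pair $(\tz_t,\tv_t)$ is an unbiased estimate of $(z_t,v_t)$, and
\[
\E\|\tz_t\|_q^2\le\frac{2d^{2/q}}{\gamma}\le\frac{2e}\gamma,\qquad\E\|\tv_t\|_2^2\le\frac{4d}{\gamma k} .
\]
For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ \citep{BCL94}. Thus $F$ is $1$-strongly convex for the norm $(\|x\|_p^2/\eta_1+\|y\|_2^2/\eta_2)^{1/2}$. In \eqref{eq:md}, applied on $\cK$ with $\eta=1$, each divergence is therefore at most $\frac12(\eta_1\|\tz_t\|_q^2+\eta_2\|\tv_t\|_2^2)$. Exploration and the surrogate losses each cost at most $2\gamma n$, so
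\[
R_n\le4\gamma n+\frac{qk^2}{2\eta_1\gamma^2}+\frac{e\eta_1n}{\gamma}+\frac k{2\eta_2}+\frac{2\eta_2dn}{\gamma k} .
\]
With the best learning rates this is $4\gamma n+k\sqrt{2eqn/\gamma^3}+2\sqrt{dn/\gamma}$. It is at most $C\gamma n$ for $\gamma=\max\{(d/n)^{1/3},(qk^2/n)^{1/5}\}$. If this value exceeds $1$, the desired bound is trivial.

\emph{Reduction to testing.} For the lower bound we use Assouad's method. Let $k-1\le s\le d-1$, $r=\sqrt{(k-1)/s}$ and $0<\theta\le r/8$. For $\sigma\in\{-1,1\}^s$, viewed as a vector in the first $s$ coordinates, consider i.i.d.\ losses in $\cZ$ with mean $-\frac14e_d-\theta\sigma$. We compare the player with $e_d+r\sigma\in\cA$. The restriction $a'$ of an action $a$ to the first $s$ coordinates satisfies $\|a'\|_2^2\le k-a(d)^2\le r^2s+2(1-a(d))$. Hence
\[
\|r\sigma-a'\|_2^2\le2r(rs-\sigma^\top a')+2(1-a(d)),
\]
and the expected regret of $a$ in one round is
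\[
\frac{1-a(d)}4+\theta(rs-\sigma^\top a')\ge\frac{1-a(d)}8+\frac{\theta r}2\,\bigl|\{i\le s:\sigma_ia(i)\le0\}\bigr| .
\]
Fix a strategy with regret at most $R>0$ against all i.i.d.\ losses. Let $N_\sigma$ be the expected number of rounds with $a_t(d)<1/2$ under $\sigma$. Let $\sigma^i$ be $\sigma$ with sign $i$ reversed. Let $T$ be the total variation distance between the laws of the player's history under $\sigma$ and $\sigma^i$, averaged over $\sigma$ and $i$. Summing the last display over rounds, and pairing $\sigma$ with $\sigma^i$, gives
\begin{equation}\label{eq:assouad}
N_\sigma\le16R,\qquad R\ge\tfrac14\theta rsn(1-T) .
\end{equation}
We apply this to two families of losses.

\emph{Sparse losses.} Use \eqref{eq:spike} with $\alpha=1/(2\sqrt\ell)$, but tilt the sign so that $\E[\eps\mid I=i]=\delta\sigma_i$, where $0<\delta\le1/2$. Then $\theta=\alpha\delta/(8s)\le r/8$. Relative to the untilted law, the observation $a^\top z$ has density $1+\delta\sigma^\top\mu_a$, which is at least $1/2$ because $\|\mu_a\|_1\le1$. The Kullback--Leibler divergence is at most the $\chi^2$ divergence. The divergences between the laws of one observation under $\sigma$ and $\sigma^i$ therefore sum over $i$ to at most $8\delta^2J(a)$. The chain rule, Pinsker's inequality, Lemma~\ref{lem:J} and \eqref{eq:assouad} give
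\[
T^2\le\frac{4\delta^2}{s}\Bigl(\frac{16R\ell}{s}+\frac{3kn}{s^2}\Bigr).
\]
For $\delta=\frac1{20}\min\{1,\ s/\sqrt{R\ell},\ s^{3/2}/\sqrt{kn}\}$ we get $T\le1/2$, and so $R\ge\alpha\delta rn/64$. Solving for $R$,
\begin{equation}\label{eq:sparse}
R\ge c\,\ell^{-2/3}\min\bigl\{n\sqrt{k/s},\ (ks)^{1/3}n^{2/3},\ s\sqrt n\bigr\}.
\end{equation}

Let $s_*=(kn^2)^{1/5}$. If $s_*<k$, then $n<k^2$, and all three entries are at least $cn$ for $s=k-1$. If $k\le s_*\le d$, all three are at least $ck^{2/5}n^{4/5}$ for $s=\lceil s_*\rceil-1$. If $s_*>d$, take $s=d-1$. The first entry is then at least $k^{2/5}n^{4/5}$ and the other two are at least $c\Gamma_n$. In every case,
\begin{equation}\label{eq:low1}
R\ge c\,\ell^{-2/3}\min\{\Gamma_n,\ k^{2/5}n^{4/5}\}.
\end{equation}

\emph{Dense losses.} Let $s=d-1$ and $\theta=\delta/\sqrt{ks}$ with $0<\delta\le1/8$. Then $\theta\le r/8$ and $\theta rs\ge\delta/2$. With independent copies $\zeta_i$ of $\zeta$, set
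\[
z=\frac{\zeta_d-1}4e_d+\frac1{4\sqrt{ks}}\sum_{i=1}^s\zeta_ie_i-\theta\sigma .
\]
We have $\|z\|_*\le\frac12+\frac14+\delta\le1$. Couple this game with the one in which no $\zeta_i$ is clipped, extending the strategy arbitrarily to all real observations. The two games differ with probability at most $1/(64dn)$. In the unclipped game, the expected number of rounds with $a_t(d)<1/2$ is thus at most $16R+n/s$. The observations in that game are Gaussian, and the divergences for one action sum over $i$ to
\[
\frac{32\ell\theta^2\|a'\|_2^2}{a(d)^2+\|a'\|_2^2/(ks)},
\]
or to zero if $a'=0$. This is always at most $32\ell\delta^2$, and it is at most $128\ell\delta^2/s$ when $a(d)\ge1/2$. Therefore
\[
T\le\frac1{32}+\sqrt{\frac{16\ell\delta^2}{s}\Bigl(16R+\frac{5n}s\Bigr)} .
\]
For $\delta=\frac1{50}\min\{1,\ \sqrt{s/(\ell R)},\ s/\sqrt{\ell n}\}$ we get $T\le1/2$, and so $R\ge\delta n/16$. It follows that
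\begin{equation}\label{eq:low2}
R\ge c\,\ell^{-1/2}\min\{n,\ d^{1/3}n^{2/3},\ d\sqrt n\}.
\end{equation}
Since $\rho_n\le\min\{\Gamma_n,k^{2/5}n^{4/5}\}+\min\{\Gamma_n,d^{1/3}n^{2/3}\}$, the bounds \eqref{eq:low1} and \eqref{eq:low2} complete the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2008)]{AHR08} J.~Abernethy, E.~Hazan and A.~Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In \emph{COLT}, 2008.
\bibitem[Audibert et~al.(2011)]{ABL11} J.-Y.~Audibert, S.~Bubeck and G.~Lugosi. Minimax policies for combinatorial prediction games. In \emph{COLT}, 2011.
\bibitem[Ball et~al.(1994)]{BCL94} K.~Ball, E.~Carlen and E.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae}, 115, 1994.
\bibitem[Bubeck et~al.(2012)]{BCK12} S.~Bubeck, N.~Cesa-Bianchi and S.~M.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. In \emph{COLT}, 2012. arXiv:1202.3079.
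\bibitem[Bubeck et~al.(2013)]{BCL13} S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 59, 2013.
\bibitem[Bubeck et~al.(2018)]{BCL18} S.~Bubeck, M.~B.~Cohen and Y.~Li. Sparsity, variance and curvature in multi-armed bandits. In \emph{ALT}, 2018.
\bibitem[Cheng et~al.(2019)]{CLD19} C.~Cheng, D.~Levy and J.~C.~Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.
\bibitem[Foster et~al.(2022)]{FRSS22} D.~J.~Foster, A.~Rakhlin, A.~Sekhari and K.~Sridharan. On the complexity of adversarial decision making. In \emph{NeurIPS}, 2022.
\bibitem[Holmstedt(1970)]{Hol70} T.~Holmstedt. Interpolation of quasi-normed spaces. \emph{Mathematica Scandinavica}, 26, 1970.
\bibitem[Indyk and Woodruff(2005)]{IW05} P.~Indyk and D.~Woodruff. Optimal approximations of the frequency moments of data streams. In \emph{STOC}, 2005.
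\bibitem[Jacobsen et~al.(2026)]{JBIC26} A.~Jacobsen, D.~Baudry, S.~Ito and N.~Cesa-Bianchi. A perturbation approach to unconstrained linear bandits. arXiv:2603.28201, 2026.
\bibitem[Kane et~al.(2010)]{KNW10} D.~Kane, J.~Nelson and D.~Woodruff. On the exact space complexity of sketching and streaming small norms. In \emph{SODA}, 2010.
\bibitem[Lattimore and Gy\"orgy(2021)]{LG21} T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. In \emph{COLT}, 2021. arXiv:2009.12228.
\bibitem[Mayo(2026)]{May26} J.~J.~Mayo. Curvature-matched exploration: High-probability $\widetilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836, 2026.
\bibitem[Pinelis(1994)]{Pin94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.
\bibitem[Shamir(2015)]{Sha15} O.~Shamir. On the complexity of bandit linear optimization. In \emph{COLT}, 2015. arXiv:1408.2368.
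\bibitem[Srebro et~al.(2011)]{SST11} N.~Srebro, K.~Sridharan and A.~Tewari. On the universality of online mirror descent. In \emph{NIPS}, 2011. arXiv:1107.4080.
\end{thebibliography}

\end{document}
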